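# Learning Entangled Means without Symmetry via Trimming and Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Liang (2020) analyzed iterative trimming for independent samples that share a mean and are otherwise only assumed to have finite variances. The algorithm knows one thing about the noise, namely how many points to discard. We ask how much better an estimator could do if it knew the whole list of variances, but not which sample has which. We determine the minimax error up to absolute constants, for every list and in every dimension. It is attained either by iterative trimming with a suitable fraction or by the coordinate-wise median. Knowing nothing about the list costs a factor of order $\sqrt n$. The lower bound rests on mixtures that are almost symmetric about zero although all their components have the same nonzero mean. We give related results for covariance norms and for linear regression.

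## 1 INTRODUCTION

In the entangled single-sample setting, each of $n$ independent observations has its own distribution, and the task is to estimate their common mean. Nearly all work on this problem assumes Gaussian or symmetric noise. Yuan and Liang (2020) assume only finite covariances. They bound the error of the iterative trimmed mean (ITM) in terms of one order statistic of the noise levels.

One order statistic is a coarse summary of $n$ noise levels, and one trimming fraction is a coarse way to exploit them. Suppose that we are told all the variances $s_1^2\ge\dots\ge s_n^2$, without their labels. Could reweighting, mode seeking or some other method make better use of them?

We show that, apart from taking a median, nothing helps by more than a constant factor. Here the variance of a vector means the trace of its covariance. For every $n$, every dimension and every list, the minimax error at confidence $9/10$ is within absolute constants of

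$$
\min\left\{\ \min_{0\le k\le n/5}\frac1n\sqrt{(k+1)\sum_{j>k}s_j^2}\ ,\ \ \sqrt{\frac{e_h(s_1^2,\dots,s_n^2)}{e_{h-1}(s_1^2,\dots,s_n^2)}}\ \right\},
$$

where $h=\lceil n/2\rceil$ and $e_j$ is the $j$-th elementary symmetric polynomial (Theorem 2). ITM attains the first term and the median attains the second. The right amount of trimming cannot be learned from the data (Theorem 3).

When the list bounds the operator norms of the covariances, we also obtain the optimal dependence on dimension and confidence. This requires that the smallest noise level not lie below the rate (Theorem 4). For linear regression, our bounds match up to the conditioning constant of the design, in a range specified after Theorem 5.

## 2 RELATED WORK

**Entangled distributions.** Chierichetti et al. (2014) introduced the Gaussian problem. Its subset-of-signals version was solved up to logarithms by Liang and Yuan (2020), Compton and Valiant (2024) and Diakonikolas et al. (2025). Han et al. (2026) give an upper bound for every list of Gaussian variances and conjecture that it is nearly tight for each list. Pensia et al. (2022) and Devroye et al. (2023) allow symmetric unimodal noise. The latter paper names both general lower bounds and asymmetric noise as challenges. Xia (2019) and Louati (2025) study the median of heteroscedastic samples when it is consistent for the common center. Without symmetry it is biased, and the bias is what must be controlled.

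**Robust mean estimation.** Trimmed means and medians of means are optimal under heavy tails and contamination when the clean samples share one covariance bound (Lugosi and Mendelson, 2019, 2021; Depersin and Lecué, 2022). Our upper bounds for these estimators adapt their arguments. The usual lower bounds hide a shift of the mean in one rare atom (Devroye et al., 2016). We use a chain of atoms at many scales. The effect is related to the fact that Cauchy variables can be coupled to have a nonzero constant sum (Puccetti et al., 2019).

**Robust regression.** Least trimmed squares is due to Rousseeuw (1984). Bhatia et al. (2015) and Shen and Sanghavi (2019) analyze its alternating version under corruption. Yuan and Liang (2020) analyze it under heteroscedastic noise.

## 3 MEAN ESTIMATION

An *instance* consists of independent $x_1,\dots,x_n\in\mathbb R^d$ with common mean $\mu^\star$ and covariances $\Sigma_i$. A *profile* is a list $s$ of numbers $s_1\ge\dots\ge s_n\ge0$. The class $\mathcal P^{\rm tr}(s)$ contains the instances in which, for every $j$, the $j$-th largest of the numbers $\operatorname{tr}\Sigma_i$ is at most $s_j^2$. The class $\mathcal P^{\rm op}(s)$ is defined in the same way with $\lambda_{\max}(\Sigma_i)$.

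Let $\mathrm{OPT}_\delta(\mathcal P)$ be the infimum of the radii $r$ for which some estimator satisfies $\mathbb P(\|\hat\mu-\mu^\star\|>r)\le\delta$ on every instance in $\mathcal P$. The estimator may be randomized and may depend on $\mathcal P$ and $\delta$.

**Notations.** Norms of vectors are Euclidean. The constants $c$, $C$ and those implicit in $O(\cdot)$ are absolute. For integers $k$ and real $D\ge1$, put

$$
V_k=\sum_{j>k}s_j^2,\qquad R_D=\min_{0\le k\le n/5}\frac{\sqrt{(k+D)V_k}}{n}.
$$

Let $h=\lceil n/2\rceil$. For $v\in[0,\infty)^n$, let $\Phi(v)=e_h(v)/e_{h-1}(v)$, with $\Phi(v)=0$ when $e_h(v)=0$. Put $M=\Phi(s_1^2,\dots,s_n^2)^{1/2}$.

Every $h$-subset of $[n]$ has at least $h-k$ elements above $k$, so $(h-k)e_h\le V_ke_{h-1}$ at $(s_1^2,\dots,s_n^2)$. Hence

$$
M^2\le\frac{V_k}{h-k}\quad(0\le k<h),\qquad\text{and therefore}\qquad M\le2\sqrt n\,R_1. \tag{1}
$$

### 3.1 Iterative Trimmed Mean and Median

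We parametrize the algorithm of Yuan and Liang by the number $K$ of discarded points.

> **Algorithm 1 (ITM).** Let $\mu_0$ be the sample mean. In round $t$, let $S_t$ index the $n-K$ samples closest to $\mu_t$, and let $\mu_{t+1}$ be their average.

Each round lowers the trimmed squared loss by at least $(n-K)\|\mu_{t+1}-\mu_t\|^2$. There are finitely many possible iterates, so the sequence is eventually constant.

The *median* $\hat\mu_{\rm med}$ is computed coordinate by coordinate. In each coordinate it is any value with at least $h$ samples weakly on each side.

### 3.2 Theoretical Guarantees

The first lemma combines the exchange argument of Yuan and Liang with a standard truncation.

**Lemma 1.** *Let $z_1,\dots,z_n$ be independent centered vectors, and suppose that the $j$-th largest of the numbers $\mathbb E\|z_i\|^2$ is at most $s_j^2$. Let $k\ge0$ and $D\ge1$ be integers with $K=k+D<n$. With probability at least $1-4e^{-D}$, the following holds for all $r\ge0$ and all sets $S$ of size $n-K$. If $\|z_i\|\le\|z_{i'}\|+2r$ for all $i\in S$ and $i'\notin S$, then*

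$$
\Big\|\sum_{i\in S}z_i\Big\|\le13\sqrt{KV_k}+2Kr.
$$

*Proof.* Write $V=V_k$, and let $G$ index the $n-k$ vectors of smallest variance. We first find $H\subseteq G$ with

$$
|H|\ge n-K,\qquad\sum_{i\in H}\|z_i\|^2\le11V,\qquad\Big\|\sum_{i\in H}z_i\Big\|\le6\sqrt{DV}.
$$

If $V=0$, take $H=G$. Otherwise let $\tau=3\sqrt{V/D}$ and $H=\{i\in G:\|z_i\|\le\tau\}$, and put $\bar z_i=z_i\mathbf 1\{i\in H\}$.

Since $\mathbb E|G\setminus H|\le D/9$, we have $\mathbb P(|G\setminus H|\ge D)\le(D/9)^D/D!\le e^{-D}$.

Next, $\mathbb E\exp(\sum\|\bar z_i\|^2/\tau^2)\le\exp(2V/\tau^2)$. So $\sum\|\bar z_i\|^2\le2V+D\tau^2=11V$, except with probability $e^{-D}$.

Finally, $\|\sum\mathbb E\bar z_i\|\le V/\tau\le\sqrt{DV}$. We use Bernstein's inequality in Hilbert space (Pinelis, 1994). A sum of independent centered vectors, of norms at most $b$ and total variance at most $V$, has norm above $t$ with probability at most $2\exp(-t^2/(2V+2bt/3))$. Taking $b=2\tau$ and $t=5\sqrt{DV}$ gives the third property, except with probability $2e^{-D}$.

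Now $|S\setminus H|\le|H\setminus S|\le K$. Match each index in $S\setminus H$ with a different index in $H\setminus S$. Then

$$
\Big\|\sum_{i\in S}z_i\Big\|\le\Big\|\sum_{i\in H}z_i\Big\|+2\sum_{i\in H\setminus S}\|z_i\|+2Kr\le6\sqrt{DV}+2\sqrt{11KV}+2Kr.\qquad\blacksquare
$$

**Theorem 1.** *Let $k\ge0$ and $D\ge1$ be integers with $K=k+D\le n/4$. On $\mathcal P^{\rm tr}(s)$, with probability at least $1-4e^{-D}$, ITM satisfies for all $T$*

$$
\|\mu_T-\mu^\star\|\le(2/3)^T\|\mu_0-\mu^\star\|+52\,\frac{\sqrt{KV_k}}{n}.
$$

*Proof.* Lemma 1 applies with $z_i=x_i-\mu^\star$, $S=S_t$ and $r=r_t:=\|\mu_t-\mu^\star\|$. Dividing by $n-K\ge3n/4$ gives $r_{t+1}\le\frac23r_t+\frac{52}{3}\sqrt{KV_k}/n$. Now iterate. $\blacksquare$

For the median we use the inequality of Marcus and Lopes (1957), which says that $\Phi(v+w)\ge\Phi(v)+\Phi(w)$ for positive vectors. The case $k=h-1$ of (1) shows that $\Phi$ is continuous on $[0,\infty)^n$, so the inequality holds there too. Since $\Phi$ is homogeneous of degree one, it is also concave and nondecreasing.

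**Lemma 2.** *On $\mathcal P^{\rm tr}(s)$, we have $\mathbb E\|\hat\mu_{\rm med}-\mu^\star\|^2\le8M^2$.*

*Proof.* Take $\mu^\star=0$, and first let $d=1$. For $r\ge0$, define the odds $o_i(r)=\mathbb P(x_i>r)/\mathbb P(x_i\le r)$. They are finite because $x_i$ is centered. Let $N_r$ count the samples above $r$, so that $\mathbb P(N_r=j)$ is proportional to $e_j(o(r))$. By Newton's inequalities, $e_j\le\Phi\,e_{j-1}$ for $j\ge h$. Summing over $j$ gives

$$
\mathbb P(\hat\mu_{\rm med}>r)\le\mathbb P(N_r\ge h)\le\Phi(o(r)).
$$

We claim that $\int_0^\infty2r\,o_i(r)\,dr\le4\mathbb Ex_i^2$. Write $x=x_i$ and $r_0=\inf\{r\ge0:\mathbb P(x\le r)\ge1/2\}$. The integral over $r\ge r_0$ is at most $2\mathbb Ex_+^2$. If $r_0>0$, then

$$
r_0/2\le\mathbb Ex_+=\mathbb Ex_-\le\sqrt{\mathbb Ex_-^2\;\mathbb P(x<0)}.
$$

So the integral over $r<r_0$ is at most $r_0^2/\mathbb P(x<0)\le4\mathbb Ex_-^2$. This proves the claim.

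Concavity, homogeneity and monotonicity now give

$$
\mathbb E(\hat\mu_{\rm med})_+^2\le\int_0^\infty2r\,\Phi(o(r))\,dr\le\Phi\Big(\int_0^\infty2r\,o(r)\,dr\Big)\le4\Phi(\mathbb Ex_1^2,\dots,\mathbb Ex_n^2).
$$

The negative part obeys the same bound. For general $d$, sum over the coordinates and apply superadditivity. $\blacksquare$

### 3.3 Matching Lower Bounds

We want samples with mean $\rho$ whose pooled distribution looks symmetric about zero. Suppose that there is excess mass at a point $a$. A mean-preserving spread onto $\{-a,4a\}$ cancels it and leaves at most a quarter as much excess at $4a$. We repeat until the excess is too small to be observed. The difficulty is to pay for all these spreads from the given variances without losing a factor for the number of scales.

Each sample will carry a uniform label $U$, and smaller labels will be allowed larger variances. For the order statistics of $N$ independent uniform labels and any $\eta>0$,

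$$
\mathbb P\Big(\exists j:U_{(j)}<\frac{\eta j}N\Big)\le\eta,\qquad
\mathbb P\Big(\exists j:1-U_{(j)}>\frac{N+1-j}{\eta N}\Big)\le\eta. \tag{2}
$$

Both bounds are Doob's inequality for a reverse martingale. The first, due to Daniels (1945), uses $|\{i:U_i\le t\}|/(Nt)$. The second uses the running averages of the exchangeable spacings.

**Lemma 3.** *Let $D\ge1$ and $0<\rho\le10^{-5}R_D$. Let $N\in[2n/5,n]$ be an integer, $y_0\in\{0,-\rho\}$ and $a_0\ge10^5\rho$. Put*

$$
a_\ell=4^\ell a_0,\qquad F=10^4n\rho,\qquad k_\ell=F/a_\ell,\qquad L=\min\{\ell\ge0:k_\ell<D\}.
$$

*Let $U$ be uniform on $(0,1)$, and let $Y$ take values in $(-a_0,a_0)\cup\{a_0,\dots,a_L\}$, with*

$$
\mathbb E[Y\mid U]=\rho,\qquad\mathbb P(Y=y_0\mid U)\ge\tfrac12,\qquad\mathbb E[Y\mathbf 1\{Y\ge a_0\}]\le3\rho.
$$

*Then part of the mass at $y_0$ can be moved to $\{\pm a_0,\dots,\pm a_{L-1},a_L\}$ so that the resulting variable $Y'$ has the following properties.*

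*(a) $\mathbb E[Y'\mid U]=\rho$. For $j\in[N]$, we have $\mathbb E[Y'^2\mid U]\le\mathbb E[Y^2\mid U]+s_j^2/2$ whenever $U\ge j/(100N)$.*

*(b) $\mathbb P(Y'=a_\ell)=\mathbb P(Y'=-a_\ell)$ for $\ell<L$, and $N\,\mathbb P(Y'=a_L)\le D/3000$.*

*(c) $\mathbb P(|Y'|\ge a_0)\le3\,\mathbb P(Y\ge a_0)$. Each $\mathbb P(Y'=a_\ell)$ is a linear function of the numbers $\mathbb P(Y=a_i)$, with coefficients depending only on $a_0$ and $y_0$.*

*Proof.* We first compute how much spreading is needed. Let $E_\ell$ be the law on $\{-a_\ell,a_{\ell+1}\}$ with mean $y_0$. Its second moment is at most $4a_\ell^2$. The ratio of its upper mass to its lower mass is $\omega_\ell=(a_\ell+y_0)/(4a_\ell-y_0)\le1/4$. Define

$$
q_\ell=N\,\mathbb P(Y=a_\ell),\qquad w_0=q_0,\qquad w_{\ell+1}=q_{\ell+1}+\omega_\ell w_\ell.
$$

Then $w_\ell a_\ell\le\sum_iq_ia_i\le3n\rho$, so $w_\ell\le k_\ell/3000$. Also $\sum w_\ell\le\frac43\sum q_\ell$.

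For each $\ell<L$, we will spread mass $m_\ell/N$ from $y_0$ according to $E_\ell$, where

$$
m_\ell=(1+\omega_\ell)w_\ell\le k_\ell/2400.
$$

This leaves mass $w_\ell/N$ at each of $\pm a_\ell$ for $\ell<L$, and mass $w_L/N$ at $a_L$. Properties (b) and (c) follow.

It remains to divide the spreading among the labels. Let $s(t)=s_{\lceil t\rceil}$ for $0<t\le N$, let $s(t)=0$ for $t>N$, and put $W(t)=\int_t^\infty s(t')^2\,dt'$.

Fix $\ell<L$, so that $D\le k_\ell\le n/10$. The integer $k=\lceil k_\ell\rceil$ satisfies $k\le n/5$ and $k+D\le3k_\ell$. Since $s$ is nonincreasing and $nR_D\ge10F$,

$$
W(k_\ell)\ge\frac{N-k}{n-k}V_k\ge\frac{V_k}4\ge\frac{n^2R_D^2}{12k_\ell}>\frac{F^2}{k_\ell}=Fa_\ell. \tag{3}
$$

Define

$$
p_\ell(t)=\begin{cases}\mathbf 1\{k_\ell/4<t\le k_\ell\}&\text{if }s(k_\ell)\ge a_\ell,\\[4pt]\dfrac{s(t)^2}{a_\ell^2}\,\mathbf 1\{Fa_\ell/4<W(t)\le Fa_\ell\}&\text{if }s(k_\ell)<a_\ell.\end{cases}
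$$

In the second case, (3) confines the support to $t>k_\ell$, where $s(t)<a_\ell$. It also shows that $W$ passes through the whole interval $(Fa_\ell/4,Fa_\ell]$. Thus in both cases

$$
0\le p_\ell(t)\le\min\{1,s(t)^2/a_\ell^2\},\qquad\int p_\ell=\tfrac34k_\ell.
$$

Levels that fall in the same case have disjoint supports. Hence at most two of the $p_\ell$ are nonzero at any $t$.

Let $\gamma_\ell=400m_\ell/(3k_\ell)\le1/18$. Given $U$, spread mass $\gamma_\ell p_\ell(100NU)$ according to $E_\ell$. Its average over $U$ is $m_\ell/N$, as required. The total mass moved given $U$ is at most $1/9$, so it is available at $y_0$. The conditional mean is unchanged, and the conditional second moment grows by at most $\frac8{18}s(100NU)^2$. This proves (a). $\blacksquare$

For a general profile, about half of the samples may be pinned to the true mean. The remaining samples must then imitate them at $-\rho$, and the sizes of the two clusters must be balanced. This is where $M$ enters.

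**Theorem 2.** *For all $n$, $d$ and $s$,*

$$
c\min\{R_1,M\}\le\mathrm{OPT}_{1/10}(\mathcal P^{\rm tr}(s))\le C\min\{R_1,M\}.
$$

*The upper bound is attained by the median or by ITM run until it stops.*

*Proof.* By Lemma 2 and Markov's inequality, the median attains radius $9M$. If $n\ge80$, Theorem 1 with $D=4$ and the best $k$ gives radius $104R_1$. If $n<80$, then $M\le18R_1$ by (1).

For the lower bound we may take $d=1$ and rescale so that $\min\{R_1,M\}=1$. Let $\varepsilon$ be a sufficiently small absolute constant, and put $\rho=\varepsilon^3$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$. Suppose that an estimator attains a radius below $\rho$. We present the samples in uniformly random order, so that only their multiset matters.

*Step 1: consequences of $M\ge1$.* Put

$$
N=\min\big\{h,\ |\{j:s_j\ge\varepsilon\}|\big\},\qquad\theta_j=\varepsilon\min\{1,s_j^2/\varepsilon^2\},\qquad B=\sum_{j>N}\theta_j\le\varepsilon n.
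$$

We claim that

$$
0\le h-N\le\varepsilon B,\qquad\sum_{j\le N}s_j^{-2}\le2\varepsilon^{-2}(1+B/\varepsilon). \tag{4}
$$

If $N<h$, then $V_N=\varepsilon B$, and the first claim follows from (1).

For the second, consider a sum of independent Bernoulli variables with odds $s_j^2$. Its law is log-concave, and $M\ge1$ says that $h$ is at least as likely as $h-1$. So it has a mode at or above $h$. Every mode of such a sum lies within one of its mean (Darroch, 1964). Hence $\sum_js_j^2/(1+s_j^2)\ge N-1$, which gives

$$
\sum_{j\le N}\frac1{1+s_j^2}\le1+\sum_{j>N}\frac{s_j^2}{1+s_j^2}\le1+\frac B\varepsilon.
$$

The claim follows because $s_j\ge\varepsilon$ for $j\le N$.

*Step 2: the case $B<1/\varepsilon$.* Here (4) gives $N=h$ and $\sum_{j\le h}s_j^{-2}\le4\varepsilon^{-4}$. For $j\le h$, let $G_j$ be the law on $\{-\rho,\ \rho+s_j^2/(2\rho)\}$ with mean $\rho$. It has variance $s_j^2$, and its upper atom has mass at most $4\rho^2/s_j^2$.

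One instance uses $G_1,\dots,G_h$ and $n-h$ constants equal to $\rho$. Another uses the reflections of $G_1,\dots,G_{n-h}$ and $h$ constants equal to $-\rho$. Their means are $\rho$ and $-\rho$. With probability at least $1-16\varepsilon^2$, each produces exactly $h$ copies of $-\rho$ and $n-h$ copies of $\rho$. The estimator cannot succeed on both.

*Step 3: the construction for $B\ge1/\varepsilon$.* Now (4) gives

$$
|n-2N|\le3\varepsilon B,\qquad N\ge2n/5,\qquad B\le3\varepsilon N,\qquad\sum_{j\le N}s_j^{-2}\le4B/\varepsilon^3.
$$

Let $b=\varepsilon^2$ and $\kappa=2\rho/(b+\rho)\le2\varepsilon$. For $j>N$, the *quiet* sample $j$ equals $-\rho$ with probability $(1-\kappa)\theta_j$, equals $b$ with probability $\kappa\theta_j$, and equals $\rho$ otherwise. Its mean is $\rho$ and its variance is $2\rho(b-\rho)\theta_j\le s_j^2$.

For the $N$ *noisy* samples we use Lemma 3 with $D=1$, $y_0=-\rho$ and $a_0=2b$. Put

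$$
J(u)=N+1-\lceil N(1-u)/100\rceil\in[N],
$$

so that $\mathbb P(J(U)=j)\le100/N$ for each $j$. Let $a(u)$ be the largest of $a_0,\dots,a_L$ that is at most $s_{J(u)}^2/(8\rho)$. It exists because $s_{J(u)}\ge\varepsilon$.

For a parameter $\lambda\in[B/2,2B]$, define $Y$ given $U$ by

$$
Y=\begin{cases}\rho&\text{with probability }\lambda/N,\\-b&\text{with probability }\kappa B/N,\\a(U)&\text{with probability }f/(a(U)+\rho),\\-\rho&\text{otherwise,}\end{cases}
$$

where $f=2\rho(1-\lambda/N)+(b-\rho)\kappa B/N\in(0,3\rho]$. The conditional mean is $\rho$, and the first three probabilities are $O(\varepsilon)$. So Lemma 3 applies. The noisy samples are $N$ independent copies of $Y'$, each with its own label.

We check the variances. We have

$$
\mathbb E[Y^2\mid U]\le b^2+3\rho\,a(U)\le s_{J(U)}^2/2.
$$

By (2), with probability at least $0.98$ the labels satisfy $U_{(j)}\ge j/(100N)$ and $J(U_{(j)})\ge j$ for all $j$. Given such labels, the sample with the $j$-th smallest label has variance at most $s_j^2$, by Lemma 3(a). The conditional instance therefore lies in $\mathcal P^{\rm tr}(s)$ and has mean $\rho$.

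We also need a bound on the number of large values. If $a(U)<a_L$, then $a(U)>s_{J(U)}^2/(32\rho)$. Moreover $N\,\mathbb P(Y=a_L)\le3n\rho/a_L<1\le\varepsilon B$. By Lemma 3(c),

$$
N\,\mathbb P(|Y'|\ge a_0)\le3\Big(9600\rho^2\sum_{j\le N}s_j^{-2}+\varepsilon B\Big)=O(\varepsilon B). \tag{5}
$$

*Step 4: the multiset is nearly symmetric.* Let $T_+$ count the noisy samples at $\rho$, and let $T_-$ count the quiet samples at $-\rho$. Let $Z_x$ count the samples at $x$, for $x\in\mathcal X=\{\pm b,\pm a_0,\dots,\pm a_{L-1}\}$.

Except with probability $1/3000$, no sample equals $a_L$. The multiset is then determined by $Z=(Z_x)$ and by the number of samples at $\rho$ minus the number at $-\rho$, which is

$$
\Delta=n-2N+2T_+-2T_--Z_b+\sum_{x\in\mathcal X\setminus\{b\}}Z_x.
$$

A sum of independent Bernoulli variables with parameters $p_i$ is within total variation $\max p_i$ of the Poisson law with the same mean (Barbour and Hall, 1984). Apply this to the number of noisy samples that leave $-\rho$ and to the number of quiet samples that leave $\rho$. Within each group, the destinations are i.i.d. given that number. At a cost of $O(\varepsilon)$ in total variation, we may therefore treat $T_+$, $T_-$ and the $Z_x$ as independent Poisson variables with their original means. By Lemma 3(b) and (5),

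$$
\mathbb ET_+=\lambda,\qquad\mathbb ET_-=(1-\kappa)B,\qquad\mathbb EZ_x=\mathbb EZ_{-x},\qquad\sum_x\mathbb EZ_x=O(\varepsilon B).
$$

Thus $\mathbb E\Delta=2(\lambda-B)+O(\varepsilon B)$. This expectation is continuous in $\lambda$ by Lemma 3(c). Choose $\lambda$ so that it vanishes. Then $\lambda=B+O(\varepsilon B)$.

Let $\lambda_0=\min\{\mathbb ET_+,\mathbb ET_-\}\ge B/2$. Split an independent $\mathrm{Poisson}(\lambda_0)$ summand from each of $T_+$ and $T_-$, and call the difference of the two summands $\Gamma$. Then $\Delta=2\Gamma+\Delta'$, where $\Gamma$ is symmetric and independent of all the remaining variables, and

$$
\mathbb E\Delta'=0,\qquad\operatorname{Var}\Delta'=O(\varepsilon B).
$$

Put $\check Z_x=Z_{-x}$, and let $\check\Delta'$ be $\Delta'$ computed from $\check Z$ in place of $Z$. The reflected multiset is described by $(\check Z,-\Delta)$, which has the law of $(Z,2\Gamma-\check\Delta')$.

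The integer $\Delta'+\check\Delta'$ is even, since both terms have the parity of $n+\sum Z_x$. Shifting a $\mathrm{Poisson}(\lambda_0)$ law by one changes it in total variation by its largest atom, which is at most $\lambda_0^{-1/2}$. Conditioning on everything except $\Gamma$ therefore gives

$$
d_{\rm TV}\big((Z,\Delta),(\check Z,-\Delta)\big)\le\frac{\mathbb E|\Delta'+\check\Delta'|}{2\sqrt{\lambda_0}}\le\sqrt{\frac{\operatorname{Var}\Delta'}{\lambda_0}}=O(\sqrt\varepsilon).
$$

Undoing the two approximations, the multiset and its reflection are within total variation $2/3000+O(\sqrt\varepsilon)<1/2$. Yet the estimator must be positive with probability at least $0.88$ on the former, and negative with probability at least $0.88$ on the latter. This is a contradiction. $\blacksquare$

*Remark 1.* Nothing changes if the variances must equal the numbers $s_j^2$. Adding a distant symmetric pair of atoms raises a variance to any prescribed value, at an arbitrarily small cost in total variation.

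*Remark 2.* For $s_j=(n/j)^\gamma$ with fixed $\gamma\ge0$, Theorem 2 gives the following orders.

| $\gamma<\frac12$ | $\gamma=\frac12$ | $\frac12<\gamma<1$ | $\gamma\ge1$ |
|---|---|---|---|
| $n^{-1/2}$ | $\sqrt{(\log n)/n}$ | $n^{\gamma-1}$ | $1$ |

With labeled variances, or with Gaussian noise, the error is of order $n^{-1/2}$ for every $\gamma$.

The optimal procedure uses the profile only to choose $K$ or to switch to the median. That information is necessary, for a reason similar to the impossibility of adapting to the confidence level in Devroye et al. (2016).

**Theorem 3.** *Let $d=1$ and $n\ge5$. Suppose that one estimator attains radius $A\cdot\mathrm{OPT}_{1/10}(\mathcal P^{\rm tr}(s))$ with probability at least $9/10$ on $\mathcal P^{\rm tr}(s)$, for every $s$. Then $A\ge c\sqrt n$. The median achieves $A=C\sqrt n$.*

*Proof.* The last claim follows from (1), Lemma 2 and Theorem 2.

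For the first, let $K=\lfloor n/5\rfloor$, and fix $v\in\{0,1\}^n$ with at most $K$ ones. Where $v_i=0$, let $x_i=0$. Elsewhere, let $x_i$ be centered and equal to $1$ with probability $1-\eta$. This instance has $V_K=0$, so the estimator must return $0$ with probability at least $9/10$. Letting $\eta\to0$ shows that it does so on the input $v$.

Now draw i.i.d. Bernoulli samples with mean $p=K/(10n)$. There are at most $K$ ones with probability at least $9/10$. So the error equals $p$ with probability at least $0.81$. For this profile $R_1\le\sqrt{p/n}$, and hence $A\ge c\sqrt{pn}$. $\blacksquare$

### 3.4 Profiles of Covariance Norms

We now measure noise by $\lambda_{\max}(\Sigma_i)$, as Yuan and Liang do.

**Theorem 4.** *Let $0<\delta\le1/10$ and $D=d+\log(1/\delta)\le cn$. Then*

$$
c\min\{R_D,s_n\}\le\mathrm{OPT}_\delta(\mathcal P^{\rm op}(s))\le CR_D.
$$

*Proof. Upper bound.* We use a median of means in the manner of Lugosi and Mendelson (2019). Let $k$ attain $R_D$, and let $K=\min\{n,5k+\lceil C_0D\rceil\}$ for a large constant $C_0$. Then $K\ge\max\{5k,C_0D\}$. Form $K$ blocks of size at least $n/(2K)$, with means $\bar x_1,\dots,\bar x_K$.

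At most $K/5$ blocks contain one of the $k$ noisiest samples. The covariance norms of the other block means sum to at most $4K^2V_k/n^2$. Put $r^2=40KV_k/n^2$. For each unit vector $u$, Chebyshev's inequality bounds the expected number of blocks with $|\langle u,\bar x_i-\mu^\star\rangle|>r$ by $3K/10$.

These events form a class of VC dimension $O(d)$. The VC maximal inequality and the bounded differences inequality require only independence. They bound the deviation of the count, uniformly in $u$, by $O(\sqrt{KD})<K/5$ with probability at least $1-\delta$.

Return any $y$ such that, for every unit $u$, fewer than $K/2$ blocks have $|\langle u,\bar x_i-y\rangle|>r$. On the event above, $\mu^\star$ qualifies. Any two qualifying points are within $2r$ of each other.

*Lower bound.* Since $R_D\le\sqrt2\max\{R_{\log(1/\delta)},R_d\}$, it suffices to treat $D'=\log(1/\delta)$ and $D'=d$ separately. Let $\rho=10^{-5}\min\{R_{D'},s_n\}$, which we may assume is positive.

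Apply Lemma 3 with parameter $D'$, $N=n$, $y_0=0$ and $a_0=10^5\rho$. Take $Y=a_0$ with probability $10^{-5}$ and $Y=0$ otherwise, independently of $U$. Let $(U_i,Y_i)$ be independent copies of $(U,Y')$. The law of $Y_i$ is symmetric except for an atom at $a_L$, of mass $p\le\min\{1/2,D'/(3000n)\}$.

Let $\mathcal E$ be the event that $U_{(j)}\ge j/(100n)$ for all $j$. It has probability at least $0.99$. Given labels in $\mathcal E$, the variable of rank $j$ has mean $\rho$ and second moment at most $0.51s_j^2$.

First let $D'=\log(1/\delta)$. The event $\mathcal B$ that no $Y_i$ equals $a_L$ has probability at least $e^{-2np}\ge\delta^{1/1500}$. Given $\mathcal B$, the vectors $(Y_i)$ and $(-Y_i)$ have the same law. The labels remain i.i.d., with density at most $2$, so (2) gives $\mathbb P(\mathcal E^c\mid\mathcal B)\le0.02$.

Place the data on the first coordinate axis. Given $\mathcal B$, an estimator of radius below $\rho$ would fail with probability at most $\delta/\mathbb P(\mathcal B)+0.02<1/2$ for each of the two signs. This is impossible.

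Next let $D'=d$. For $\|u\|\le1$, let $Q_u$ have density $1+\|u\|\operatorname{sign}\langle u,\cdot\rangle$ with respect to $\mathcal N(0,\frac\pi2I)$. It has mean $u$ and second moment matrix $\frac\pi2I$. Put $x_i=Y_ig_i$ with independent $g_i\sim Q_u$. Given labels in $\mathcal E$, this instance lies in $\mathcal P^{\rm op}(s)$ and has mean $\rho u$.

Let $\mathcal J=\{i:Y_i=a_L\}$. Given $i\notin\mathcal J$, the variable $Y_i$ is symmetric, so the law of $x_i$ does not depend on $u$. Hence the law of $(\mathcal J,x_1,\dots,x_n)$ under $u$ has density at most $2^{|\mathcal J|}$ with respect to its law under $0$.

Let $u$ range over a $1/4$-separated subset of the unit ball with at least $4^d$ points. Every rule $\hat u$ satisfies

$$
\sum_u\mathbb P_u(\hat u=u)\le\mathbb E\,2^{|\mathcal J|}\le e^{d/3000}.
$$

An estimator of radius below $\rho/8$ would make this sum at least $0.89\cdot4^d$, a contradiction. $\blacksquare$

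*Remark 3.* The two bounds match whenever $s_n$ is at least a constant times $R_D$. This covers every profile with $s_{\lfloor n/5\rfloor+1}=s_n$. In the notation of Yuan and Liang, these profiles are arbitrary bounds on the order statistics $\lambda_{(i)}$ for $i\ge4n/5$.

Some such condition is needed. For $s=(1,\dots,1,0)$, error $O(\sqrt{(\log n)/n})$ is possible in every dimension, by a tournament like that of Diakonikolas et al. (2025). For each pair $x_i\ne x_j$, estimate the projection of $\mu^\star$ along $x_i-x_j$ by a median of means of the other samples. With high probability all these estimates have the stated accuracy. Return a sample that agrees to that accuracy with all the estimates involving it. The noiseless sample qualifies, and every qualifying sample is within twice that accuracy of it.

*Remark 4.* The upper bound is attainable efficiently when the minimizing $k$ is at most $n/1200$. Suppose that all but $K/300$ of $K\ge d$ points are independent, with mean $\mu^\star$ and covariance at most $\lambda I$. Depersin and Lecué (2022; Theorem 2 of arXiv:1906.03058) obtain error $O(\sqrt\lambda)$ in time $\tilde O(mKd)$, with failure probability at most $e^{-K/180000}+10^{-m}$. Apply this to $K=600k+\lceil C_0D\rceil$ block means, with $\lambda=2400KV_k/n^2$.

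*Remark 5.* The bound of Yuan and Liang is $O(\sqrt d\,s_{k+1})$. Treating the $k$ noisiest samples as contamination gives $O(s_{k+1}\sqrt{(k+D)/n})$. In Remark 2 with $d=1$ and $1/2\le\gamma<1$, both bounds are at least of constant order for every $k$, while the optimal error vanishes polynomially. We know of no earlier lower bound that is sharp for general profiles without symmetry.

Yuan and Liang also ask whether their bound can be improved by a factor $\sqrt n$. Under their general conditions it cannot. Take $d=1$, set $s_j=1$ for $j>\lfloor n/5\rfloor$, and make the other entries large. Theorem 2 then gives an error of constant order. This two-level case also follows from the usual contamination argument.

## 4 LINEAR REGRESSION

Let $y_i=x_i^\top\beta^\star+\epsilon_i$, where the $x_i$ are fixed unit vectors. The noise variables are independent and centered, and their $j$-th largest variance is at most $s_j^2$. For the upper bound we use the design condition of Yuan and Liang.

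**Assumption 1.** *Every set $S$ of size $n-K$ satisfies $\lambda_{\min}(\sum_{i\in S}x_ix_i^\top)\ge(n-K)/c_1$.*

### 4.1 Iterative Trimmed Squares Minimization

> **Algorithm 2 (ITSM; Yuan and Liang, 2020).** Let $\beta_0$ be the least squares fit. In round $t$, let $S_t$ index the $n-K$ smallest absolute residuals at $\beta_t$, and let $\beta_{t+1}$ be the least squares fit on $S_t$.

### 4.2 Theoretical Guarantees

**Theorem 5.** *(i) Let $k\ge0$ and $D\ge1$ be integers with $K=k+D\le n/(1+4c_1)$. Under Assumption 1, with probability at least $1-4e^{-D}$, ITSM satisfies for all $T$*

$$
\|\beta_T-\beta^\star\|\le2^{-T}\|\beta_0-\beta^\star\|+33c_1\frac{\sqrt{KV_k}}n.
$$

*(ii) For every design and every $\delta\le1/10$, no estimator attains a radius below $10^{-5}\min\{R_{\log(1/\delta)},s_n\}$ with probability at least $1-\delta$ on all instances.*

*Proof.* For (i), apply Lemma 1 with $z_i=\epsilon_ix_i$, $S=S_t$ and $r=r_t:=\|\beta_t-\beta^\star\|$. Its hypothesis holds because each residual is within $r_t$ of $\epsilon_i$. Since $\beta_{t+1}-\beta^\star=(\sum_{S_t}x_ix_i^\top)^{-1}\sum_{S_t}z_i$,

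$$
r_{t+1}\le\frac{c_1}{n-K}\big(13\sqrt{KV_k}+2Kr_t\big)\le\frac{r_t}2+\frac{65c_1}{4}\cdot\frac{\sqrt{KV_k}}n.
$$

Here $n-K\ge4n/5$, because taking traces in Assumption 1 gives $c_1\ge d\ge1$. Now iterate.

For (ii), take the variables $Y_i$ from the proof of Theorem 4 with $D'=\log(1/\delta)$, and fix a unit vector $u$. Given labels in $\mathcal E$, the responses $y_i=\langle x_i,u\rangle Y_i$ form a valid instance with $\beta^\star=\rho u$. Their negatives form one with $\beta^\star=-\rho u$. The two response vectors have the same law given $\mathcal B$, so the same testing argument applies. $\blacksquare$

*Remark 6.* Suppose that $R_{\log(1/\delta)}\le s_n$, and that its minimizing $k$ is allowed in (i) with $D=\lceil\log(4/\delta)\rceil$. Then ITSM is minimax up to a factor $O(c_1)$. Since $c_1\ge d$, this settles the dependence on the profile in that range but leaves the dependence on the dimension open.
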